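# Sharp conditions for the Bahadur representation of simplex-based $L_p$ location estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multivariate location estimators that minimize the average $p$th power of the volumes of data-based $\ell$-dimensional simplices. Their Bahadur representation is known under finite moments of order $2p$, a smoothness condition and, for $p<2$, an inverse moment condition. For $p>1$, we remove the last two conditions, allowing for a degenerate normal limit. For distributions with finite moments of order $p$ (and some local regularity if $p=1$), we replace the moment condition with square integrability of an explicit score. This is necessary for root-$n$ consistency whenever the Hessian of the objective function is finite. It is sufficient if $\ell\le2$, if $p\ge3$, if the distribution is centro-symmetric, or if its tail is $o(r^{-4p/3})$. Under centro-symmetry, moments of order $\max(p,2p-2)$ are thus enough. For $\ell\ge3$ and $p\in[1,3)\setminus\{2\}$, we show that $o$ cannot be replaced with $O$ in the tail condition: the limit may then involve a product of two stable variables. We also obtain stable limits for a class of asymmetric distributions with tail index between $p$ and $2p$.

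*Key words and phrases.* Bahadur representation, heavy tails, Oja median, random simplices, U-statistics.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent with common distribution $P$ over $\mathbb R^d$, $d\ge2$. For $p\ge1$ and $\ell\in\{1,\dots,d\}$, Dürre and Paindaveine (2022), hereafter DP, define the location of $P$ as a minimizer $\mu_P$ of

$$O_P(\mu):=\mathrm E\big[\|(X_1-\mu)\wedge\dots\wedge(X_\ell-\mu)\|^p\big].\tag{1.1}$$

The norm of this exterior product is $\ell!$ times the volume of the simplex with vertices $X_1,\dots,X_\ell,\mu$. The corresponding estimator $\hat\mu_n$ minimizes the U-statistic version of (1.1). It is affine-equivariant for $\ell=d$. Particular cases are the sample mean ($p=2$), the spatial median ($p=\ell=1$) and the median of Oja (1983) ($p=1$, $\ell=d$).

The main result of DP, their Theorem 2.5, is the representation

$$\sqrt n(\hat\mu_n-\mu_P)=H^{-1}\frac1{\sqrt n}\sum_{i=1}^nT(X_i)+o_{\rm P}(1),\tag{1.2}$$

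where $H$ is the Hessian of $O_P$ and $T$ is a square-integrable score. It excludes the Oja median. It assumes that $P$ has finite moments of order $2p$ and is $(\ell-1)$-*smooth*, that is, gives no mass to affine subspaces of dimension $\ell-1$. For $p<2$, it also assumes an inverse moment condition, numbered (2.6) there, and for $p=1$ a nondegeneracy condition.

Asymptotic normality of the Oja median was proved by Arcones, Chen and Giné (1994). Recently, Godichon-Baggioni and Sallé (2026, Theorem 3.4) treated $p=1$ for every $\ell$, assuming a positive definite Hessian and moments of order larger than two. These results, like the general theory of convex U-statistic criteria in Bose (1998) and Brunel (2025), work with a square-integrable gradient kernel. For $\ell\ge2$, this kernel grows like the $p$th power of each observation, which leads to the order $2p$. The order $2p-2$, familiar for $\ell=1$ (see Niemiro (1992)), is much smaller.

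In this work, we determine when the larger order is needed. The score $T$ is the sum of a term of degree $p-1$ and a term of degree $p$, the latter being entirely due to asymmetry. Under a finite Hessian, both terms must be square-integrable for root-$n$ consistency. The converse holds if a single remainder, also due to asymmetry, is negligible, and we find the optimal tail condition ensuring this. For $p>1$, our sufficiency result needs neither smoothness nor inverse moments.

Several tools are borrowed. The convexity argument follows Niemiro (1992) and Hjort and Pollard (1993). The exponent $4/3$ is known as a sufficient moment order in the central limit theorem for U-statistics; see Koroljuk and Borovskich (1994). Our necessity argument adapts the decoupling method of Giné and Zinn (1994). Stable chaos limits for degenerate U-statistics appear in Dabrowski et al. (2002). Abstract counterexamples do not apply here, since the kernel is dictated by the geometry and by $P$ itself, so the optimality proof requires a specific construction.

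Section 2 contains the Bahadur representation and its converse. Section 3 deals with non-Gaussian limits, and Section 4 lists what remains open. Proofs are given in the Appendix.

Throughout, $\mu_P$ is any minimizer of $O_P$ and $\hat\mu_n$ is any measurable minimizer of its sample version; these exist by Theorem 2.3 of DP. We choose coordinates such that $\mu_P=0$. The symbol $\|\cdot\|$ denotes Euclidean norms, on $\mathbb R^d$ and on its exterior powers, as well as operator norms. The empty exterior product equals one, and $C$ is a constant that may change from line to line.

## 2. Bahadur representation

### 2.1. Scores and Hessian

Let $\psi(a):=p\|a\|^{p-2}a$, with $\psi(0):=0$, and define

$$f(x_1,\dots,x_{\ell-1};y):=\|x_1\wedge\dots\wedge x_{\ell-1}\|^p\,\psi(\Psi y),$$

where $\Psi$ is the orthogonal projection onto $\{x_1,\dots,x_{\ell-1}\}^\perp$. This is the gradient in $y$ of $\|x_1\wedge\dots\wedge x_{\ell-1}\wedge y\|^p$, and

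$$\|f(x_1,\dots,x_{\ell-1};y)\|\le p\,\|x_1\|^p\cdots\|x_{\ell-1}\|^p\,\|y\|^{p-1}.\tag{2.1}$$

We put

$$S(x):=\mathrm E[f(X_1,\dots,X_{\ell-1};x)],\qquad \kappa(x_1,\dots,x_{\ell-1}):=\mathrm E[f(x_1,\dots,x_{\ell-1};X)],$$

$$\tau(x):=(\ell-1)\mathrm E[\kappa(x,X_2,\dots,X_{\ell-1})],\qquad T(x):=\ell\{S(x)+\tau(x)\},$$

with $\tau:=0$ for $\ell=1$. Up to a constant, $S$ is the score that DP use for testing. It is homogeneous of degree $p-1$, whereas $\tau$ is homogeneous of degree $p$.

Both $\kappa$ and $\tau$ vanish if $P$ is centro-symmetric about $\mu_P$, and also if $p=2$. In general, $\tau(x)=0$ means that the origin is a $(p,\ell-1)$-location of the projection of $P$ onto $x^\perp$.

To describe the Hessian, write the exterior product in (1.1) as $W-L\mu$, where

$$W:=X_1\wedge\dots\wedge X_\ell,\qquad Lt:=(X_1-X_\ell)\wedge\dots\wedge(X_{\ell-1}-X_\ell)\wedge t.$$

**Assumption A.** $P$ has finite moments of order $p$ and is not concentrated on an affine subspace of dimension $\ell-1$. If $p=1$, then $P$ is also $(\ell-1)$-smooth and satisfies one of the following:

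- (A1) $\ell<d$, $\mathrm E[\|L\|^2/\|W\|]<\infty$, and $P$ is not concentrated on an $\ell$-dimensional subspace containing $\mu_P$.
- (A2) $O_P(\delta)=O_P(0)+\frac12\delta'H\delta+o(\|\delta\|^2)$ for a positive definite matrix $H$. Moreover, either $P$ has finite second moments, or $\ell=d$ and $\mathrm P[|u'X|\le s]\le Cs$ for all unit vectors $u$ and all $s>0$.

For $p>1$, this is just the assumption under which DP define the functional. For $p=1$, (A1) collects the local conditions of DP, while (A2) allows for the Oja median.

For $1<p<2$, define the linear subspace

$$V:=\{t\in\mathbb R^d:\mathrm E[\|W\|^{p-2}\|Lt\|^2]<\infty\},$$

where, on $\{W=0\}$, the integrand is $0$ if $Lt=0$ and $\infty$ otherwise. For other values of $p$, let $V:=\mathbb R^d$. We say that the *Hessian is finite* if $V=\mathbb R^d$. For $1<p<2$ and $(\ell-1)$-smooth $P$, this is condition (2.6) of DP.

Except under (A2), where $H$ is given, let $H$ be the symmetric matrix that vanishes on $V^\perp$ and satisfies

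$$t'Ht=\mathrm E[\langle Lt,\dot\psi(W)Lt\rangle],\qquad t\in V.$$

Here $\dot\psi$ is the derivative of $\psi$, with $\dot\psi(0):=0$ if $p<2$. Lemma A.1 shows that $H$ is positive definite on $V$. We denote its Moore–Penrose inverse by $H^+$. Under the assumptions of DP, $T$ and $H$ are their $T_P$ and $H_P$ multiplied by $(\ell!)^p$.

### 2.2. Main result

We consider two conditions.

**(M)** $\mathrm E[\|X\|^{2p-2}]<\infty$ and $\mathrm E[\|\tau(X)\|^2]<\infty$.

**(R)** Either $\ell\le2$, or $\kappa(X_1,\dots,X_{\ell-1})=0$ almost surely, or $\mathrm P[\|X\|>r]=o(r^{-4p/3})$ as $r\to\infty$.

**Theorem 2.1.** *Let $p\ge1$ and $1\le\ell\le d$, and let $P$ satisfy Assumption A. Then $\mathrm E[T(X)]=0$, and (M) is equivalent to $\mathrm E[\|T(X)\|^2]<\infty$. Moreover:*

*(i) Under (M) and (R),*

$$\sqrt n(\hat\mu_n-\mu_P)=H^+\frac1{\sqrt n}\sum_{i=1}^nT(X_i)+o_{\rm P}(1)\to_{\mathcal D}\mathcal N_d\big(0,H^+\mathrm E[T(X)T(X)']H^+\big).\tag{2.2}$$

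*(ii) If the Hessian is finite and $\sqrt n(\hat\mu_n-\mu_P)=O_{\rm P}(1)$, then (M) holds.*

Since $\|\tau(x)\|\le C\|x\|^p$, finite moments of order $2p$ imply both (M) and (R). Part (i) therefore contains Theorem 2.5 of DP and Theorem 3.4 of Godichon-Baggioni and Sallé (2026).

For $p>1$, part (i) also applies to discrete and singular distributions. Failure of the inverse moment condition only makes the limit degenerate: the component of $\hat\mu_n-\mu_P$ orthogonal to $V$ is $o_{\rm P}(n^{-1/2})$.

For $p\ge3$, we have $2p-2\ge4p/3$, so that (M) implies (R). This gives the following characterization.

**Corollary 2.1.** *Let $P$ satisfy Assumption A with a finite Hessian. Assume that $p\ge3$ or that (R) holds. Then root-$n$ consistency of $\hat\mu_n$, its root-$n$ asymptotic normality, the representation (1.2) with square-integrable $T$, and condition (M) are all equivalent. If $P$ is centro-symmetric about $\mu_P$, they hold if and only if $P$ has finite moments of order $2p-2$, which is automatic for $p\le2$.*

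For instance, take an elliptical $t$ distribution with $\nu>p>1$ degrees of freedom. Then (2.2) holds as soon as $\nu>2p-2$, whereas DP require $\nu>2p$.

For the bivariate Oja median under Assumption A, root-$n$ consistency and asymptotic normality are both equivalent to

$$\mathrm E[\|X\|^2\Delta(X)^2]<\infty,$$

where $\Delta(x)$ is the difference between the probabilities of the two half-planes bounded by the line through $\mu_P$ and $x$.

## 3. Non-Gaussian limits

### 3.1. Stable limits

We first consider distributions whose extreme observations fall in directions where $\tau$ does not vanish. Condition (M) then fails, but a linear representation still holds at a slower rate, without (R).

**Theorem 3.1.** *Let $P$ satisfy Assumption A with a finite Hessian. Assume that $\mathrm P[\|X\|>r]$ is regularly varying with index $-\alpha$, where $p<\alpha<2p$. Assume also that the distribution of $X/\|X\|$ given $\|X\|>r$ converges weakly to $\sigma$ as $r\to\infty$, with $\sigma(\{\tau\ne0\})>0$. Let $\beta:=\alpha/p$, and let $b_n$ satisfy $n\mathrm P[\|X\|^p>b_n]\to1$. Then*

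$$\frac n{b_n}(\hat\mu_n-\mu_P)=H^{-1}\frac1{b_n}\sum_{i=1}^nT(X_i)+o_{\rm P}(1)\to_{\mathcal D}H^{-1}\zeta,$$

*where $\zeta$ is the $\beta$-stable vector with*

$$\log\mathrm E[e^{iv'\zeta}]=\int\!\!\int_0^\infty\big(e^{i\ell sv'\tau(u)}-1-i\ell sv'\tau(u)\big)\beta s^{-\beta-1}\,ds\,d\sigma(u).$$

### 3.2. Optimality of the tail condition

Given (M), condition (R) is automatic when $\ell\le2$, $p=2$ or $p\ge3$. In every other case, its tail requirement is optimal.

**Theorem 3.2.** *Let $3\le\ell\le d$, $p\in[1,3)\setminus\{2\}$ and $\max(p,2p-2)<\alpha\le4p/3$. There is a distribution $P$ with a smooth positive density and with $\mathrm P[\|X\|>r]\sim cr^{-\alpha}$, $c>0$, that satisfies Assumption A and (M), has a finite Hessian, and is such that*

$$n^{2(1-p/\alpha)}(\hat\mu_n-\mu_P)\to_{\mathcal D}\zeta_1\zeta_2\,v+\mathbb I[\alpha=4p/3]\,Z.$$

*Here $v\ne0$ is a fixed vector, $\zeta_1,\zeta_2$ are nondegenerate $(\alpha/p)$-stable variables, $Z$ has the normal distribution in (2.2), and $\zeta_1,\zeta_2,Z$ are independent.*

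For $\alpha=4p/3$, the estimator is root-$n$ consistent, but its limit has infinite variance. Thus $o$ cannot be replaced with $O$ in (R). For $\alpha<4p/3$, root-$n$ consistency fails although the score $T$ is square-integrable.

## 4. Final comments

Under Assumption A and a finite Hessian, Corollary 2.1 characterizes the validity of (1.2) for all distributions when $\ell\le2$ or $p\ge3$. For $\ell\ge3$ and $p<3$, $p\ne2$, we have an optimal tail condition, but no explicit criterion for an individual distribution that violates (R). The converse in Theorem 2.1 assumes a finite Hessian, and local regularity is assumed for $p=1$. Distributions without moments of order $p$, for which (1.1) is infinite, are not considered here.

## Appendix: Proofs

Assumption A is in force in Sections A.1–A.4.

### A.1. Linearization

Minus the gradient of $\mu\mapsto\|W-L\mu\|^p$ at zero is

$$g:=L^*\psi(W)=\sum_{i=1}^\ell f\big((X_j)_{j\ne i};X_i\big).$$

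For $p=1$, this gradient exists almost surely, since smoothness gives $W\ne0$. As $\|W\|+\|L\|\le C\prod_{i\le\ell}(1+\|X_i\|)$, we may differentiate (1.1) under the expectation. Hence $\mathrm E[g]=0$.

The function $r(\delta):=\|W-L\delta\|^p-\|W\|^p+g'\delta$ is convex and nonnegative. It satisfies

$$r(\delta)\le\begin{cases}C\|W\|^{p-2}\|L\delta\|^2&\text{if }p<2,\ W\ne0,\\ C(\|W\|+\|L\delta\|)^{p-2}\|L\delta\|^2&\text{if }p\ge2.\end{cases}\tag{A.1}$$

This follows from Taylor's formula, except when $p<2$ and $\|L\delta\|>\|W\|/2$, where it follows from $r(\delta)\le C\|L\delta\|^p$.

Let $G_n$ and $D_n(\delta)$ be the U-statistics with kernels $g$ and $r(\delta)$. Then $\hat\mu_n$ minimizes $D_n(\delta)-G_n'\delta$.

**Lemma A.1.** *$H$ is positive definite on $V$.*

*Proof.* There is nothing to prove under (A2). Otherwise, suppose that $t\in V\setminus\{0\}$ and $t'Ht=0$.

*Case $p=1$.* Almost surely, $Lt$ is a multiple of $W$, so that $t$ lies in the span of $X_1,\dots,X_\ell$. By smoothness, $t,X_1,\dots,X_{\ell-1}$ are almost surely linearly independent. Hence $X_\ell$ almost surely lies in their span. By Fubini's theorem, this contradicts (A1).

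*Case $1<p\le2$.* Here $Lt=0$ almost surely, so that $O_P$ is constant along $t$. This contradicts the coercivity of $O_P$ (Theorem 2.2 of DP).

*Case $p>2$.* Now $\|W\|\|Lt\|=0$ almost surely, hence, by continuity, for every $\ell$-tuple in the support of $P$. Thus no such tuple is both linearly independent and affinely independent modulo $\mathbb Rt$.

We have $\mathrm P[W\ne0]>0$ and $\mathrm E[g\mid W\neq0]=0$. So zero is a convex combination of the values of $g$ at finitely many linearly independent tuples in the support. Let $E$ be the finite set of points in these tuples. Let $\rho_1$ and $\rho_2$ be the rank functions on $E$ for linear independence and for affine independence modulo $\mathbb Rt$.

By the matroid intersection theorem (Edmonds (1970)), the largest size of a set independent in both senses is the minimum of $\rho_1(E_1)+\rho_2(E_2)$ over partitions $E=E_1\cup E_2$. Hence some partition has $\rho_1(E_1)+\rho_2(E_2)\le\ell-1$. Since $\rho_1(E)\ge\ell$, the set $E_2$ is nonempty, and

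$$\ell\le\rho_1(E_1)+\rho_1(E_2)\le\rho_1(E_1)+\dim\operatorname{aff}(E_2)+1\le\rho_1(E_1)+\rho_2(E_2)+1\le\ell.$$

All these inequalities are equalities. Each of our tuples therefore contains $\dim\operatorname{aff}(E_2)+1$ linearly independent points of $E_2$. Consequently, a fixed $z\in E_2$ lies in the affine hull of every tuple. For each tuple, this gives $Lz=W$, hence $z'g=p\|W\|^p>0$. This is incompatible with a vanishing convex combination. □

**Lemma A.2.** *Let $s_n\to\infty$ with $s_n=O(\sqrt n)$.*

*(i) If $s_nG_n=O_{\rm P}(1)$, then $s_n\hat\mu_n=H^+s_nG_n+o_{\rm P}(1)$.*

*(ii) If $V=\mathbb R^d$ and $s_n\hat\mu_n=O_{\rm P}(1)$, then $s_nG_n=O_{\rm P}(1)$.*

*Proof.* Put $q_n(t):=s_n^2D_n(t/s_n)$. Let $q(t):=t'Ht/2$ on $V$, and $q(t):=\infty$ off $V$. We first show that

$$q_n(t)\to q(t)\quad\text{in probability, for each }t\in V.\tag{A.2}$$

Except under (A2), the bound (A.1) and dominated convergence give $s_n^2r(t/s_n)\to\frac12\langle Lt,\dot\psi(W)Lt\rangle$ in $L^1$. The law of large numbers for U-statistics then yields (A.2).

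Under (A2), we have $\mathrm E[r(\delta)]=q(\delta)+o(\|\delta\|^2)$. We claim that, for each $\varepsilon>0$,

$$\mathrm E\big[r(\delta)\mathbb I[r(\delta)>\varepsilon]\big]=o(\|\delta\|^2).\tag{A.3}$$

With finite second moments, $r(\delta)/\|\delta\|$ is bounded by $2\|L\|\in L^2$ and tends to zero almost surely. Thus $\mathrm E[r(\delta)^2]=o(\|\delta\|^2)$, which implies (A.3).

In the other case, $W$ is a determinant and $r(\delta)\le2|L\delta|\,\mathbb I[|W|\le|L\delta|]$. Let $N_i:=\|\bigwedge_{j\ne i}X_j\|$, and let $u_i$ be a unit normal to the span of $(X_j)_{j\ne i}$. Then $|W|=N_i|u_i'X_i|$ and $\|L\|\le d\max_iN_i$. For an index $i$ maximizing $N_i$, we obtain

$$r(\delta)\le2dN_i\|\delta\|\,\mathbb I[|u_i'X_i|\le d\|\delta\|].$$

Summing over $i$ and conditioning on $(X_j)_{j\ne i}$ bounds the left side of (A.3) by

$$C\|\delta\|^2\,\mathrm E\big[N_1\mathbb I[2dN_1\|\delta\|>\varepsilon]\big].$$

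Since $N_1$ is integrable, (A.3) follows.

Now split the kernel of $q_n(t)$ according to whether $r(t/s_n)$ exceeds $\varepsilon$. The upper part tends to zero in $L^1$ by (A.3). The lower part has mean tending to $q(t)$, and variance at most $(\ell/n)s_n^4\varepsilon\,\mathrm E[r(t/s_n)]\le C\varepsilon$. As $\varepsilon$ is arbitrary, (A.2) holds.

We next need a lower bound when $V\ne\mathbb R^d$, in which case $1<p<2$. Let $q_{n,M}$ retain the terms of $q_n$ with $W\ne0$ and $\|W\|^{p-2}\|L\|^2\le M$. Let $\lambda_n(t)$ be the U-statistic with kernel $\|Lt\|^p\mathbb I[W=0]$. Then

$$q_n(t)\ge q_{n,M}(t)+s_n^{2-p}\lambda_n(t).$$

As above, for every $t$, the variables $q_{n,M}(t)$ and $\lambda_n(t)$ converge in probability to finite limits $q^M(t)$ and $\lambda(t)$. If $\lambda(t)=0$, then $q^M(t)\uparrow q(t)$ by monotone convergence, because

$$\langle h,\dot\psi(a)h\rangle\ge p(p-1)\|a\|^{p-2}\|h\|^2\qquad(a\neq0).$$

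If $\lambda(t)>0$, then $q(t)=\infty$ and $s_n^{2-p}\lambda_n(t)\to\infty$.

Pointwise convergence of finite convex functions on a dense set is locally uniform (Rockafellar (1970), Theorem 10.8). Hence, whether or not $V=\mathbb R^d$, every subsequence has a further subsequence along which, almost surely,

$$q_n\to q\text{ on }V,\qquad \liminf q_n(t_n)\ge q(t)\text{ whenever }t_n\to t.$$

Fix such a realization. Let $z_n\to z$, and let $t_n$ minimize $q_n(t)-z_n't$. By Lemma A.1, $t^*:=H^+z$ is the unique minimizer of $q(t)-z't$.

Suppose that $\|t_n-t^*\|\ge\varepsilon$ infinitely often. Let $\bar t_n$ be the point of the segment $[t^*,t_n]$ at distance $\varepsilon$ from $t^*$. Convexity gives

$$q_n(\bar t_n)-z_n'\bar t_n\le q_n(t^*)-z_n't^*.$$

A limit point of $\bar t_n$ would then be a second minimizer of $q(t)-z't$, which is impossible. Thus the minimizers of $q_n(t)-z't$ approach $H^+z$ uniformly over bounded sets of $z$. This proves (i).

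For (ii), note that $s_nG_n$ is a subgradient of $q_n$ at $s_n\hat\mu_n$. By (A.2) and convexity, $q_n$ is bounded in probability on each ball. The same then holds for its subgradients. □

### A.2. Hoeffding components

For a kernel $h$ of order $k$, not necessarily symmetric, let $U_n(h)$ be its average over ordered tuples of distinct observations. Let $\mathrm E_j$ integrate out the $j$th argument. Then $h=\sum_{B\subset\{1,\dots,k\}}\pi_Bh$, where

$$\pi_B:=\prod_{j\in B}(\mathrm{Id}-\mathrm E_j)\prod_{j\notin B}\mathrm E_j.$$

For an integrable function $w\ge0$, put

$$K_n(w):=\inf_{c>0}\Big\{\mathrm E\big[w\mathbb I[w>c]\big]+n^{-1/2}\big(\mathrm E\big[w^2\mathbb I[w\le c]\big]\big)^{1/2}\Big\}.$$

We always have $K_n(w)\to0$, and $K_n(w)=O(n^{-1/2})$ if $w\in L^2$. For $1<\beta<2$, the choice $c=n^{1/\beta}$ shows that

$$\mathrm P[w>s]=O(s^{-\beta})\ \Longrightarrow\ K_n(w)=O(n^{1/\beta-1}),\tag{A.4}$$

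and the same implication holds with $o$ on both sides.

**Lemma A.3.** *On any sample space, suppose that $\|h(x_1,\dots,x_k)\|\le\prod_jw_j(x_j)$ with integrable $w_j$. Then, for $n\ge2k$,*

$$\mathrm E\|U_n(\pi_Bh)\|\le C\prod_{j\in B}K_n(w_j).$$

*Proof.* Integrating out the other arguments, we may assume that $B=\{1,\dots,k\}$. Fix thresholds $c_j$. For $F\subset B$, let $h_F$ be $h$ restricted to the event that $w_j>c_j$ exactly for $j\in F$. Let $u_j:=w_j\mathbb I[w_j>c_j]$ for $j\in F$, and $u_j:=w_j\mathbb I[w_j\le c_j]$ otherwise. Then

$$\|\pi_Bh_F\|\le\prod_j(u_j+\mathrm E[u_j]).$$

In $U_n(\pi_Bh_F)$, fix the indices in the positions $F$ and condition on these observations. The remaining average is a U-statistic of order $k-|F|$ whose kernel is centered in each argument. Terms with different index sets are orthogonal. Its conditional second moment is therefore at most

$$Cn^{-(k-|F|)}\prod_{j\in F}(u_j+\mathrm E[u_j])^2\prod_{j\notin F}\mathrm E[u_j^2].$$

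Taking square roots and expectations gives

$$\mathrm E\|U_n(\pi_Bh_F)\|\le C\prod_{j\in F}\mathrm E[u_j]\prod_{j\notin F}n^{-1/2}(\mathrm E[u_j^2])^{1/2}.$$

Summing over $F$ and optimizing the thresholds completes the proof. □

We have $G_n=\ell U_n(f)$ and $\mathrm E[f]=0$. Hence $\mathrm E[T(X)]=0$ and

$$G_n=\frac1n\sum_{i=1}^nT(X_i)+\ell\sum_{|B|\ge2}U_n(\pi_Bf).\tag{A.5}$$

Write $K_n^{(s)}:=K_n(\|X\|^s)$. By (2.1) and Lemma A.3,

$$\mathrm E\|U_n(\pi_Bf)\|\le\begin{cases}CK_n^{(p-1)}\big(K_n^{(p)}\big)^{|B|-1}&\text{if }\ell\in B,\\[2pt] C\big(K_n^{(p)}\big)^{|B|}&\text{if }\ell\notin B.\end{cases}\tag{A.6}$$

In the second case, $\pi_Bf=\pi_B\kappa$.

### A.3. Proof of Theorem 2.1

The vector $f(x_1,\dots,x_{\ell-1};y)$ is orthogonal to each $x_j$, so that $x'\tau(x)=0$. On the other hand,

$$x'S(x)=p\,\mathrm E\big[\|X_1\wedge\dots\wedge X_{\ell-1}\wedge x\|^p\big].$$

This function is continuous and homogeneous of degree $p$. It is positive for $x\ne0$, because the support of $P$ spans at least $\ell$ dimensions. Thus $\|T(x)\|\ge c\|x\|^{p-1}$ for $x\neq0$ and some $c>0$. Since also $\|S(x)\|\le C\|x\|^{p-1}$, condition (M) is equivalent to $T(X)\in L^2$.

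(i) Under (M), we have $K_n^{(p-1)}=O(n^{-1/2})$. The terms of the last sum in (A.5) with $\ell\in B$ are therefore $o_{\rm P}(n^{-1/2})$.

Consider the terms with $\ell\notin B$. There are none if $\ell\le2$, and they vanish if $\kappa=0$ almost surely. Under the tail condition in (R), the $o$ version of (A.4) with $\beta=4/3$ gives $K_n^{(p)}=o(n^{-1/4})$, so these terms are also $o_{\rm P}(n^{-1/2})$. The central limit theorem and Lemma A.2(i) now give (2.2).

(ii) By Lemma A.2(ii), $\sqrt nG_n=O_{\rm P}(1)$. For a set $A$ of indices, let $\Sigma(A)$ be the sum of $g$ over the $\ell$-subsets of $A$. For disjoint blocks $A_1,\dots,A_\ell$ of size $n$, inclusion–exclusion gives

$$\sum_{i_1\in A_1,\dots,i_\ell\in A_\ell}g(X_{i_1},\dots,X_{i_\ell})=\sum_{B\subset\{1,\dots,\ell\}}(-1)^{\ell-|B|}\,\Sigma\Big(\bigcup_{j\in B}A_j\Big)=O_{\rm P}(n^{\ell-1/2}).$$

Let $\bar g_n(x)$ be the average of $g(x,X_{i_2},\dots,X_{i_\ell})$ over $A_2\times\dots\times A_\ell$. Take $A_1=\{1,\dots,n\}$, and apply the last display also to an independent copy $\tilde X_1,\dots,\tilde X_n$ of this block. With $\xi_{ni}:=\bar g_n(X_i)-\bar g_n(\tilde X_i)$, we obtain

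$$n^{-1/2}\sum_{i=1}^n\xi_{ni}=O_{\rm P}(1).$$

The joint distribution of the $\xi_{ni}$ is invariant under sign changes. For independent random signs $\epsilon_i$ and fixed vectors $v_i$, the Paley–Zygmund inequality gives

$$\mathrm P\Big[\big\|\textstyle\sum_i\epsilon_iv_i\big\|^2\ge\frac12\sum_i\|v_i\|^2\Big]\ge\frac1{12}.$$

It follows that $n^{-1}\sum_i\|\xi_{ni}\|^2=O_{\rm P}(1)$.

Next, $\mathrm E\|\bar g_n(X_1)-T(X_1)/\ell\|\to0$. This holds for bounded kernels by a variance bound, and extends to $g$ by approximation in $L^1$. Hence, for every $M$, in probability,

$$\frac1n\sum_{i=1}^n\min(\|\xi_{ni}\|,M)^2\to\mathrm E\big[\min(\|T(X_1)-T(X_2)\|/\ell,M)^2\big].$$

By tightness, the right side is bounded uniformly in $M$. Thus $T(X_1)-T(X_2)\in L^2$, and $T(X)\in L^2$ by independence. □

### A.4. Proof of Theorem 3.1

The function $\tau$ is continuous on the unit sphere, by (2.1) and dominated convergence. Indeed, $f$ is continuous for $p>1$. For $p=1$, it is continuous at linearly independent tuples, and $(u,X_2,\dots,X_\ell)$ is almost surely such a tuple for each fixed $u\ne0$.

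Since

$$T(x)=\ell\|x\|^p\tau(x/\|x\|)+O(\|x\|^{p-1}),$$

the centered vector $T(X)$ is regularly varying with index $\beta\in(1,2)$. More precisely, $n\mathrm P[T(X)/b_n\in\cdot\,]$ converges, away from the origin, to the image of $\beta s^{-\beta-1}ds\,d\sigma(u)$ under $(s,u)\mapsto\ell s\tau(u)$. The multivariate stable limit theorem (Rvačeva (1962)) gives $b_n^{-1}\sum_iT(X_i)\to_{\mathcal D}\zeta$.

Karamata's theorem, applied with $c=b_n$, gives $K_n^{(p)}=O(b_n/n)$. By (A.6), the last sum in (A.5) is then $o_{\rm P}(b_n/n)$. We conclude by Lemma A.2(i) with $s_n=n/b_n$. □

### A.5. Proof of Theorem 3.2

We place the tail of $P$ along two coordinate axes. We then adjust its central part so that $\tau$ vanishes on these axes while a second-order coefficient does not.

*Step 1: construction.* Let $e_1,e_2$ be the first two coordinate vectors. Let $Q$ be the distribution of $RU$, where $U$ is uniform on $\{\pm e_1,\pm e_2\}$, $R$ is independent of $U$, and $\mathrm P[R>r]=r^{-\alpha}$ for $r\ge1$.

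Put $N:=4d-4$. For points $z_1,\dots,z_N$, for $\varepsilon\in(0,1/2)$ and for $\theta\in(-1,1)^N$, let $P_{\varepsilon,\theta}$ be the distribution of $X=Y+\xi$. Here $Y$ is standard normal, and $\xi$ is independent of $Y$ with distribution

$$(1-2\varepsilon)\delta_0+\varepsilon Q+\frac\varepsilon{2N}\sum_{j=1}^N\big\{(1+\theta_j)\delta_{z_j}+(1-\theta_j)\delta_{-z_j}\big\}.$$

The density of $X$ is smooth and positive, and $\mathrm P[\|X\|>r]\sim\varepsilon r^{-\alpha}$.

For $k=0,1,2$, define

$$\kappa_k(x_1,\dots,x_k):=\mathrm E[f(x_1,\dots,x_k,X_{k+1},\dots,X_{\ell-1};X_\ell)].$$

Thus $\mathrm E[g]=\ell\kappa_0$ and $\tau=(\ell-1)\kappa_1$.

For $A\subset\{1,2\}$, let $e_A:=(e_j)_{j\in A}$, and let $\Psi_A$ be the projection onto the orthogonal complement of these vectors. The map

$$\Phi_\varepsilon(\theta):=\big(\kappa_{|A|}(e_A)\big)_{A\subset\{1,2\}}$$

takes values in the $N$-dimensional space $\mathcal E:=\prod_A\operatorname{range}(\Psi_A)$. It is polynomial in $(\varepsilon,\theta)$. Since $P_{\varepsilon,0}$ is centro-symmetric and $f$ is odd in its last argument, $\Phi_\varepsilon(0)=0$. For the same reason, only the perturbation of the last argument contributes to the derivative of $\Phi_\varepsilon$ at zero.

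For independent standard normal vectors $Y_j$ and $k=|A|$, rotation invariance gives

$$\mathrm E\Big[\Big\|\bigwedge_{j\in A}e_j\wedge Y_{k+1}\wedge\dots\wedge Y_{\ell-1}\wedge y\Big\|^p\Big]=c_A\|\Psi_Ay\|^p,\qquad c_A>0.$$

Consequently,

$$\lim_{\varepsilon\to0}\frac N\varepsilon\,\frac{\partial\Phi_\varepsilon}{\partial\theta_j}(0)=\big(c_A\mathrm E[\psi(\Psi_A(Y+z_j))]\big)_A.\tag{A.7}$$

We claim that the $z_j$ can be chosen so that these vectors form a basis of $\mathcal E$. Otherwise, there is a nonzero $(v_A)\in\mathcal E$ such that

$$F(y):=\sum_Av_A'\psi(\Psi_Ay)$$

satisfies $\mathrm E[F(Y+z)]=0$ for all $z$. By completeness of the Gaussian location family, $F=0$ almost everywhere, hence at every continuity point.

Near $e_1+e_2$, all terms of $F$ are smooth except the one with $A=\{1,2\}$. If $v_{\{1,2\}}\ne0$, the restriction of that term to the line $e_1+e_2+sv_{\{1,2\}}$ is a nonzero multiple of $\operatorname{sign}(s)|s|^{p-1}$. For $p\in[1,3)\setminus\{2\}$, this function has no $C^2$ extension across zero. Hence $v_{\{1,2\}}=0$. The same argument near $e_1$ and near $e_2$ gives $v_{\{1\}}=v_{\{2\}}=0$, and then $v_\emptyset=0$. This proves the claim.

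By (A.7), we can fix $\varepsilon$ such that the derivative of $\Phi_\varepsilon$ at zero is invertible. Since $d\ge3$, the inverse function theorem provides $\theta$ such that

$$\kappa_0=0,\qquad\kappa_1(e_1)=\kappa_1(e_2)=0,\qquad b:=\kappa_2(e_1,e_2)\ne0.\tag{A.8}$$

Let $P:=P_{\varepsilon,\theta}$. As $\mathrm E[g]=0$, the origin minimizes $O_P$.

*Step 2: Assumption A and finiteness of the Hessian.* Only $p<2$ needs checking. Suppose first that $(p,\ell)\ne(1,d)$. For a projection $\Psi$ of rank $d-\ell+1$, we then have $\sup_z\mathrm E[\|\Psi(Y+z)\|^{p-2}]<\infty$. Using $\|L\|\le\sum_i\|\bigwedge_{j\ne i}X_j\|$ and conditioning on $(X_j)_{j\ne i}$, we obtain

$$\mathrm E[\|W\|^{p-2}\|L\|^2]\le C\,\mathrm E\big[\|X_1\wedge\dots\wedge X_{\ell-1}\|^p\big]<\infty.$$

This gives $V=\mathbb R^d$ for $p>1$, and (A1) for $p=1$.

For $(p,\ell)=(1,d)$, we verify (A2). The variables $u'X$ have densities bounded uniformly in $u$. The function $O_P$ is smooth, as one sees by differentiating the Gaussian densities. It is the sum of a convex function and $(1-2\varepsilon)^d$ times the objective function of the standard normal distribution. After an orthogonal transformation of the columns, the latter equals

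$$\mathrm E|\det(Y_1-\sqrt d\,\mu,Y_2,\dots,Y_d)|=c\,\mathrm E|Z_0-\sqrt d\,u'\mu|,$$

where $c>0$, $Z_0$ is standard normal, and $u$ is independent of $Z_0$ and uniform on the sphere. Its Hessian at zero is positive definite, which proves (A2).

*Step 3: condition (M).* Gaussian integration by parts gives

$$\kappa_k(x_1,\dots,x_k)=\mathrm E\big[\|x_1\wedge\dots\wedge x_k\wedge X_{k+1}\wedge\dots\wedge X_\ell\|^p\,Y_\ell\big].$$

It follows that

$$\begin{aligned}\|\kappa_1(x)-\kappa_1(\tilde x)\|&\le C\|x-\tilde x\|(\|x\|+\|\tilde x\|)^{p-1},\\ \|\kappa_2(x,y)-\kappa_2(\tilde x,y)\|&\le C\|x-\tilde x\|(\|x\|+\|\tilde x\|)^{p-1}\|y\|^p.\end{aligned}\tag{A.9}$$

Let $\xi^0:=\xi$ if $\xi$ is drawn from $Q$, and $\xi^0:=0$ otherwise. Put

$$w:=(1+\|Y\|)^p(1+\|\xi\|)^p,\qquad \tilde w:=(1+\|Y\|)^p(1+\|\xi\|)^{p-1}.$$

Since $\alpha>\max(p,2p-2)$, we have $w\in L^1$ and $\tilde w\in L^2$. The function $\kappa_1$ is even and homogeneous, so (A.8) gives $\kappa_1(\xi^0)=0$. Then (A.9) gives $\|\tau(X)\|\le C\tilde w$, and (M) holds.

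*Step 4: the limit.* Let $\beta:=\alpha/p\in(1,4/3]$ and $s_n:=n^{2(1-1/\beta)}\le\sqrt n$. By (A.4) and (A.6), all terms of the last sum in (A.5) are $o_{\rm P}(1/s_n)$, except the $\binom{\ell-1}2$ terms with $|B|=2$ and $\ell\notin B$. Each of these equals $U_n(\pi_{\{1,2\}}\kappa_2)$.

By (A.9) and the symmetry of $\kappa_2$, the difference $\kappa_2(X_1,X_2)-\kappa_2(\xi_1^0,\xi_2^0)$ is a sum of two kernels, bounded by $C\tilde w_1w_2$ and $Cw_1\tilde w_2$. Apply Lemma A.3 on the sample space of $(Y,\xi,\xi^0)$. It shows that this difference contributes $o_{\rm P}(n^{-1/2})$.

With $\eta_{ji}:=|e_j'\xi_i^0|^p$, we have

$$\kappa_2(\xi_1^0,\xi_2^0)=(\eta_{11}\eta_{22}+\eta_{21}\eta_{12})\,b.$$

Let $\bar\eta_{ji}:=\eta_{ji}-\mathrm E[\eta_{ji}]$. Since $\eta_{1i}\eta_{2i}=0$, the product $\bar\eta_{1i}\bar\eta_{2i}$ is integrable, and the diagonal sum $\sum_i\bar\eta_{1i}\bar\eta_{2i}$ is $O_{\rm P}(n)$. Therefore

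$$s_nG_n=\frac{s_n}{n}\sum_{i=1}^nT(X_i)+\ell(\ell-1)(\ell-2)\Big(\frac1{n^{1/\beta}}\sum_{i=1}^n\bar\eta_{1i}\Big)\Big(\frac1{n^{1/\beta}}\sum_{i=1}^n\bar\eta_{2i}\Big)b+o_{\rm P}(1).$$

The two factors in parentheses converge to nondegenerate $\beta$-stable variables $\zeta_1,\zeta_2$, and $n^{-1/2}\sum_iT(X_i)$ converges to a Gaussian vector.

Any joint subsequential limit of these three sums is infinitely divisible. Its Gaussian part is carried by the $T$ coordinates. Its Lévy measure is carried by the two remaining axes, because $\eta_{1i}\eta_{2i}=0$. The three limits are thus independent, and the convergence is joint.

Finally, $s_n/\sqrt n$ equals one if $\alpha=4p/3$ and tends to zero otherwise. Lemma A.2(i) yields the result, with $v=\ell(\ell-1)(\ell-2)H^{-1}b$. □
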